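# Counting and computing unifiers in elementary formal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each resolution step of a variable-bounded elementary formal system unifies a term $\pi$ with a word. Let $u_\pi(n)$ be the largest number of unifiers of $\pi$ with a word of length at most $n$. We show that this number governs the cost of unification. For every fixed $\pi$, all the unifiers can be listed in time $O(n+u_\pi(cn)\log n\log\log n)$, where $c$ depends only on $\pi$. In particular, a term with boundedly many unifiers is unified in linear time, whatever the number and arrangement of its variables. We also prove that boundedness of $u_\pi$ is decidable in polynomial space, and that every positive integer is the maximum of some $u_\pi$. This answers two questions on the ambiguity of patterns left open by Mateescu and Salomaa in 1994. An unbounded $u_\pi$ grows at least logarithmically, and this bound is attained.

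## 1. Introduction

Arikawa, Shinohara and Yamamoto [4] turned the elementary formal systems (EFS's) of Smullyan [19] into logic programs over words, and based a method of language learning on them. Their learner tests a hypothesis by resolution from a ground goal, so it repeatedly solves equations $\pi=w$ between a term and a word. Unlike a first-order equation, such an equation may have many solutions, and each of them opens a branch of the derivation. Section 4.3 of [4] accordingly considers how many unifiers there are and how fast they can be computed. It gives answers for terms with one variable and for terms without repeated variables.

The two questions have since been studied separately. Deciding whether a unifier exists is NP-complete [3], and W[1]-hard with the length of the term as parameter [7]. The known efficient algorithms restrict the arrangement of the variables. They range from Shinohara's regular and non-cross patterns [18] to the patterns of bounded treewidth of Reidenbach and Schmid [17], and the exponent of the running time grows with the structural parameter. A survey is given in [11].

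The maximum number of unifiers was studied by Mateescu and Salomaa [12] under the name of *degree of ambiguity*. Using Makanin's algorithm [10], they showed that one can decide whether the degree equals a given integer. They constructed terms of degree one with any number of variables, and terms of every degree $2^i3^j$. They left open whether finiteness of the degree is decidable, and whether the other finite degrees occur. To our knowledge neither question has been answered.

In this paper we treat number and time together, for arbitrary terms. Section 2 fixes the notation. In Section 3 we compress the word step by step, and show that no step has many more useful partial solutions than the term can have unifiers. In Section 4 we obtain a unification procedure whose running time follows the worst-case number of unifiers. If that number is $O(n^\alpha)$, the time is $O(n)$ for $\alpha<1$ and $O(n^\alpha\log\log n)$ for $\alpha\geq1$. This is the kind of guarantee that worst-case optimal join algorithms [14] give for relational queries. In Section 5 we characterize the terms of finite degree and answer both questions of [12].

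Several of our tools are borrowed. Compressing a solution while moving symbols out of the variables is the recompression method of Jeż [9]. Our compression is the locally consistent parsing of Mehlhorn, Sundar and Uhrig [13], which rests on the coin tossing of Cole and Vishkin [5]. The counting argument uses color coding [2]. One of our two conditions for infinite degree is modelled on the criterion of Weber and Seidl [20] for finite automata.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $X$ a set of variables. Compression needs new symbols, so we fix an infinite set $\Omega\supseteq\Sigma$ of *symbols*, disjoint from $X$. A *term* is an element of $(\Omega\cup X)^+$, and it is *ground* if it contains no variable. We write $\mathrm{var}(\tau)$ for the set of variables of $\tau$, and $\tau[i]$ for its $i$th letter. A *substitution* replaces variables by terms. As in [4], it never erases a variable.

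An *atom* is an expression $A=p(\pi_1,\ldots,\pi_r)$, and $|A|=|\pi_1|+\cdots+|\pi_r|$. An EFS is a finite set of axioms $A\leftarrow B_1,\ldots,B_l$. It is *variable-bounded* if all variables of each axiom occur in its head $A$. A resolution step from a ground goal then consists in choosing an axiom and a unifier of its head with the selected ground atom.

**Definition.** For a term $\pi$ and $w\in\Omega^+$, let $U(\pi,w)$ be the set of substitutions $\theta$ on $\mathrm{var}(\pi)$ with $\pi\theta=w$. Its elements are the *unifiers* of $\pi$ and $w$. Put
$$u_\pi(n)=\max_{|w|\leq n}\#U(\pi,w).$$
The *degree* of $\pi$ is $\sup_n u_\pi(n)$. The function $u_A$ and the degree of an atom $A$ are defined in the same way.

**Lemma 2.1.** *Let $\sigma\neq\sigma'$ be substitutions on the variables of a term or atom $\tau$, with $\tau\sigma=\tau\sigma'$. Then for some variable $x$, one of $x\sigma$ and $x\sigma'$ is a proper prefix of the other.*

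**Proof.** Take the leftmost occurrence of a variable on which $\sigma$ and $\sigma'$ differ. Its two values start at the same place. □

Thus a unifier with a given word is determined by the lengths of its values. If $\pi$ is a term over $\Sigma$, replacing all symbols outside $\Sigma$ by one symbol of $\Sigma$ keeps distinct unifiers distinct. Hence $u_\pi$ does not change when $w$ is restricted to $\Sigma^+$.

**Example 2.1.** For distinct symbols $a,b$, put $\langle s,t\rangle=s\,a\,t\,s\,b\,t$. This is the classical device for merging two word equations into one. The two halves of $\langle s,t\rangle$ differ at exactly one place, so the word determines $s$ and $t$. Hence $xayxby$ has degree one. The "only if" part of Proposition 4.1 of [4], which allows degree one only for terms with at most one variable, therefore does not hold (cf. [12]).

The same device reduces atoms to terms. For an atom $A$ of arity $r$, let $\hat A$ be obtained by pairing its arguments along a balanced binary tree. Then $|A|\leq|\hat A|\leq4r|A|$. The unifiers of $A$ and a ground atom $B$ with the same predicate are those of $\hat A$ and $\hat B$, and every ground instance of $\hat A$ has the form $\hat B$. Therefore
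$$u_{\hat A}(n)\leq u_A(n)\leq u_{\hat A}(4rn),$$
and our theorems on terms hold for atoms as well.

**Example 2.2.** For $\pi=xaxby$ we have $u_\pi(n)=\Theta(\log n)$. Put $s_0=a$ and $s_{j+1}=s_jas_jb$. The word $s_Na$ has length $3\cdot2^N-1$, and has a unifier with $x:=s_j$ for each $j<N$.

For the upper bound, fix $w$ and call $p$ *good* if $|x\theta|=p-1$ for some unifier $\theta$. Let $p<q<2p$ be good, and put $d=q-p$. Then $w[j]=w[p+d+j]$ for $1\leq j\leq p-d$. So the prefix of length $p-1$ has period $d$, while $w[p-d]=b\neq a=w[p]$.

Suppose that $r$ is also good and $q<r<2p$. Then the prefix of length $q-1$ has period $d'=r-q$. Since $d+d'\leq p-1$, the theorem of Fine and Wilf [8] gives the period $\gcd(d,d')$ to the prefix of length $p-1$, and hence to the prefix of length $q-1$. This contradicts $w[p-d]\neq w[p]$. So each interval $[2^i,2^{i+1})$ contains at most two good numbers.

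We use two known results on word equations, whose unknowns may also take the empty word.

**Proposition 2.1** (Plandowski [16]; Diekert, Gutiérrez and Hagenah [6]). *Satisfiability of a finite system of word equations, with each unknown restricted to the language of a given finite automaton, is decidable in polynomial space.*

**Proposition 2.2** (Plandowski [15]; see also [9]). *There is a polynomial $q$ such that every satisfiable word equation of length $l$ has a solution of length at most $2^{2^{q(l)}}$.*

From now on $\pi$ is a term and $m=|\pi|$. Constants in the $O$-notation may depend on $\pi$, and $\log x$ means $\max(1,\log_2x)$. Time is measured on a unit-cost RAM with words of $O(\log n)$ bits. A unifier is reported by the positions of its values in $w$.

## 3. Ancestors of a term

This section describes what becomes of a unifier when the word is compressed, and counts the objects that arise.

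### 3.1. Matches and their children

Write a term as $\tau=s_0x_1s_1\cdots x_ls_l$, with $x_j\in X$ and $s_j\in\Omega^*$. Its *weight* is $\|\tau\|=|s_0|+\cdots+|s_l|$.

The *positions* of a word $v$ are the boundaries $0,1,\ldots,|v|$ of its letters. An occurrence of a factor occupies a closed interval of positions, which is a single point if the factor is empty. The *gaps* of a pair $(\tau,\sigma)$ are the $l+1$ intervals occupied by $s_0,\ldots,s_l$ in $\tau\sigma$. They are pairwise disjoint.

**Definition.** A *match* on $v\in\Omega^+$ is a pair $(\tau,\theta)$ with $\theta\in U(\tau,v)$.

A match on $v$ is determined by its sequence $x_1,\ldots,x_l$ of variables and its gaps.

A *morphism* is a map $g:\Omega\to\Omega^+$ that fixes all but finitely many symbols. It acts on terms by fixing the variables. We write $g(\sigma)$ for the substitution $x\mapsto g(x\sigma)$, so that $g(\tau\sigma)=g(\tau)g(\sigma)$. A *renaming* is a morphism that permutes $\Omega$.

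A morphism or a substitution maps the positions of a word to positions of its image, in a strictly increasing way. The *image* of an interval is the interval between the images of its ends. Two intervals are disjoint if and only if their images are disjoint.

**Definition.** A *padding* of $\tau$ is a substitution $\sigma$ on $\mathrm{var}(\tau)$ with $x\sigma\in\Omega^*x\Omega^*\cup\Omega^+$ for every $x$. A term $\rho$ is an *ancestor* of $\tau$ if
$$g(\rho)=\tau\sigma$$
for a morphism $g$ and a padding $\sigma$. In this case each match $(\rho,\theta)$ on $v$ gives a match $(\tau,\theta')$ on $g(v)$, where $x\theta'=(x\sigma)g(\theta)$. We call it the *child* of $(\rho,\theta)$ under $g$ by $\sigma$.

The variable sequence of an ancestor of $\pi$ arises from that of $\pi$ by deleting all occurrences of some variables. So it has length at most $m$, and there are at most $2^m$ possibilities for it. A renaming of an ancestor is again an ancestor.

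**Lemma 3.1.** *Let $\mu'=(\tau,\theta')$ be the child of $\mu=(\rho,\theta)$ under $g$ by $\sigma$.*

1. *A child of $\mu'$ under $g'$ is a child of $\mu$ under $g'\circ g$. In particular, the ancestor relation is transitive.*
2. *Every gap of $\mu'$ lies in the image of a gap of $\mu$, and every such image contains a gap of $\mu'$. If $\rho=\tau$, the $j$th gap lies in the image of the $j$th gap.*
3. *For fixed $\rho,\tau,g,\sigma$, distinct matches on the same word have distinct children. Hence $u_\rho(n)\leq u_\tau(cn)$ for a constant $c$.*

**Proof.** (1) Let $g'(\tau)=\tau'\sigma'$, and put $x\sigma''=(x\sigma')g'(\sigma)$. Then $\sigma''$ is a padding and $g'(g(\rho))=\tau'\sigma''$. Moreover $(x\sigma'')g'(g(\theta))=(x\sigma')g'(\theta')$.

(2) The variables of the word $g(\rho)=\tau\sigma$ cut it into pieces, one for each gap of $\mu$. A gap of $(\tau,\sigma)$ contains no variable, so it lies in one piece. The first and last gaps lie in the first and last pieces. Each $x\sigma$ contains at most one variable, so there is a gap between any two consecutive variables of $\tau\sigma$. Thus every piece contains a gap. Now apply $g(\theta)$. If $\rho=\tau$, there are equally many gaps and pieces, which gives the last assertion.

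(3) By Lemma 2.1, two distinct unifiers give some $x\in\mathrm{var}(\rho)$ two values of which one is a proper prefix of the other. The images of these values under $g$ have different lengths, and $x$ occurs in $x\sigma$. □

**Lemma 3.2.** *Whether $\rho$ is an ancestor of $\tau$ is decidable in polynomial space.*

**Proof.** Let $\Delta$ consist of the symbols of $\rho$ and $\tau$ and one more symbol. In a solution of $g(\rho)=\tau\sigma$, all symbols outside $\Delta$ may be replaced by a symbol of $\Delta$. We must have $\mathrm{var}(\rho)\subseteq\mathrm{var}(\tau)$, and $x\sigma$ contains $x$ exactly when $x\in\mathrm{var}(\rho)$.

Regard the variables as constants. Take as unknowns the words $g(d)\in\Delta^+$, the ground values $x\sigma\in\Delta^+$, and the words $s,t\in\Delta^*$ in the other values $x\sigma=sxt$. Then $g(\rho)=\tau\sigma$ is a word equation, and Proposition 2.1 applies. □

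### 3.2. The number of matches

Different ancestors may need incompatible morphisms to be turned into $\pi$. The next lemma shows that one morphism nevertheless serves a constant fraction of all their matches.

**Lemma 3.3.** *For every $B$ there is a constant $c$, computable from $\pi$ and $B$, with the following property. On any word $v$, at most $c\,u_\pi(c|v|)$ matches have as their term an ancestor of $\pi$ of weight at most $B$.*

**Proof.** Up to renaming there are finitely many such ancestors, and they can be listed by Lemma 3.2. Fix one of them, $\rho$, and let $k$ be the number of distinct symbols in it. Suppose that $N$ matches $(\rho_j,\theta_j)$ on $v$ have a renaming of $\rho$ as their term.

Let $f$ send the symbols of $v$, independently and uniformly at random, to the $k$ symbols of $\rho$. Then $f(\rho_j)=\rho$ with probability $k^{-k}$. So some $f$ satisfies this equation for at least $Nk^{-k}$ indices $j$. If $k=0$, take the identity for $f$ and read $k^{-k}$ as $1$.

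The $N$ matches have the same variable sequence, so they differ in their gaps. Since $f$ preserves positions, the selected $f(\theta_j)$ are distinct unifiers of $\rho$ and $f(v)$. By Lemma 3.1(3),
$$N\leq k^k u_\rho(|v|)\leq k^k u_\pi(c_\rho|v|).$$
The constant $c_\rho$ is obtained by searching for a morphism which shows that $\rho$ is an ancestor. Summing over $\rho$ gives the lemma. □

### 3.3. Compression of the word

Put $B_i=20m$ for even $i$ and $B_i=22m$ for odd $i$. The compression below depends only on the word, so it serves all the unifiers at once.

**Lemma 3.4.** *From $w\in\Sigma^+$ of length $n$ one can compute in time $O(n)$ words $w_0=w,w_1,\ldots,w_h$ with $|w_h|=1$, and morphisms $g_i$ with $g_i(w_i)=w_{i-1}$, such that the following hold.*

1. *$|w_i|\leq n/2^{\lfloor i/2\rfloor}$.*
2. *For odd $i$, $g_i$ maps each symbol to a power of a symbol. For even $i$, it maps each symbol to a word of length at most $\lambda=O(\log\log\log n)$.*
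3. *Every match on $w_{i-1}$ whose term has at most $m$ occurrences of variables and weight at most $B_{i-1}$ is a child under $g_i$ of a match on $w_i$ whose term has weight at most $B_i$.*

**Proof.** Let $v=w_{i-1}$ have length $N\geq2$. We choose a set of positions, called *cuts*, which includes $0$ and $N$. The cuts divide $v$ into *blocks*. We obtain $w_i$ by replacing each block by a symbol, where two blocks receive the same symbol if and only if they are equal. The morphism $g_i$ undoes this replacement.

For odd $i$, we cut between every two different adjacent symbols. Then adjacent symbols of $w_i$ are different.

For even $i$, number the symbols of $v$ by integers less than $N$. For $j\neq k$, let $t$ be the lowest bit position in which $j$ and $k$ differ, and let $\varphi(j,k)$ be $2t$ plus the $t$th bit of $j$. If $j\neq k$ and $k\neq l$, then $\varphi(j,k)\neq\varphi(k,l)$. Put
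$$\chi_0(p)=v[p],\qquad \chi_{j+1}(p)=\varphi(\chi_j(p),\chi_j(p+1)).$$
Adjacent values of $\chi_3$ are different, and $\chi_3$ takes $O(\log\log\log n)$ values. We cut at those $p$ with $4\leq p\leq N-4$ for which
$$\chi_3(p-1)>\chi_3(p)<\chi_3(p+1).$$
Every block has length at least $2$. A stretch without a local minimum first increases and then decreases, so every block has length $O(\log\log\log n)$.

This proves (1) and (2). The function $\varphi$ is evaluated with a table of size $O(n)$, and the blocks are named by radix sorting in time $O(N)$ [1]. By (1), the total time is $O(n)$.

For (3), put $r=1$ if $i$ is odd and $r=4$ if $i$ is even. For $r\leq p\leq N-r$, whether $p$ is a cut depends only on the $r$ symbols on each side of $p$. Let $(\tau,\theta)$ be the given match. For a variable $x$, consider the cuts in an occurrence of $x\theta$ whose offsets lie between $r$ and $|x\theta|-r$. The set $C_x$ of these offsets is the same for all occurrences of $x$.

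If $\#C_x\geq2$, call the factor between the least and the greatest offset the *core* of $x$. It consists of the same whole blocks in every occurrence. Let $x\sigma$ be $x\theta$ with its core replaced by $x$. If $\#C_x\leq1$, put $x\sigma=x\theta$.

Now replace in $w_i$ the symbols of each occurrence of a core by its variable. This gives a term $\rho$ and a match on $w_i$. We have $g_i(\rho)=\tau\sigma$, and $(\tau,\theta)$ is the child of this match by $\sigma$.

The weight $\|\rho\|$ is the number of blocks outside the cores. We count these blocks by their last symbols. At most $2r$ of them end in a given occurrence of a variable $x$: their end offset is less than $r$, or is $\min C_x$, or is greater than $|x\theta|-r$. The others end at symbols of $\tau$. For odd $i$ this gives
$$\|\rho\|\leq20m+2m=22m.$$
For even $i$ no two cuts are adjacent, so a gap of length $l$ accounts for at most $(l+1)/2$ blocks. Hence
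$$\|\rho\|\leq(22m+m+1)/2+8m\leq20m.\qquad\square$$

**Definition.** $M_i$ is the set of matches on $w_i$ whose term is an ancestor of $\pi$ of weight at most $B_i$.

The terms in $M_i$ have length at most $23m$. The set $M_0$ contains $(\pi,\theta)$ for every $\theta\in U(\pi,w)$, and $\#M_h=O(1)$. By Lemmas 3.1(1) and 3.4(3), every member of $M_{i-1}$ is a child under $g_i$ of a member of $M_i$.

## 4. Computing all the unifiers

We now compute the sets $M_i$ from the top down. A table of the ancestors of $\pi$ of weight at most $22m$, up to renaming, is prepared in advance by Lemma 3.2.

```
Procedure UNIFY;
Input:  a word w;
Output: the set U(π, w);
begin
  compute w_0, ..., w_h and g_1, ..., g_h;
  compute M_h by trying all the candidates;
  for i := h downto 1 do begin
    for each match in M_i do
      list its children under g_i whose terms are
      ancestors of π of weight at most B_(i-1);
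    remove repetitions, and let M_(i-1) be the result
  end;
  output every θ such that (π, θ) is in M_0
end
```

A match is stored as its term and the ends of its gaps, which takes $O(1)$ machine words. We also store the images under $g_i$ of all positions of $w_i$.

### 4.1. Listing the children

**Definition.** The *skeleton* of a term is obtained by contracting each maximal run $d^k$ of a symbol $d$ to $d$. Variables are not contracted. The skeleton of a padding $\sigma$ is the family of the skeletons of the terms $x\sigma$.

A padding is determined by its skeleton and the vector $e$ of its run lengths, which are arbitrary positive integers. Fix $\tau$ and the skeleton of $\sigma$. Then the skeleton of $\tau\sigma$ is fixed, and the vector of run lengths of $\tau\sigma$ has the form
$$De+e_0. \tag{4.1}$$
The nonnegative integer matrix $D$ and the vector $e_0$ depend only on $\tau$ and the skeleton of $\sigma$.

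**Lemma 4.1.** *Let $\mu=(\rho,\theta)\in M_i$, and consider its children under $g_i$ that belong to $M_{i-1}$.*

1. *For even $i$ there are $\lambda^{O(1)}$ of them, and they can be listed in time $\lambda^{O(1)}$.*
2. *For odd $i$ there are $O(1)$ possibilities for the term $\tau$ of the child and the skeleton of the padding. If there are $N$ children, they can be listed in time $O(1+N)$.*

**Proof.** (1) The term $g_i(\rho)$ has length at most $23m\lambda$. Try all variable sequences and all placements of at most $m+1$ gaps in $g_i(\rho)$, and check each candidate directly.

(2) The skeleton of $g_i(\rho)$ has length at most $23m$. If $g_i(\rho)=\tau\sigma$, then all symbols of $\tau$ occur in this skeleton, and the skeleton of each $x\sigma$ is a factor of it. This leaves $O(1)$ possibilities.

Fix one for which $\tau\sigma$ and $g_i(\rho)$ have the same skeleton. The paddings correspond to the positive integer solutions of $De+e_0=\ell$, where $\ell$ is the vector of run lengths of $g_i(\rho)$. By Lemma 2.1, distinct solutions give distinct children. Each child is computed from $e$ in constant time.

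The pair $(D,e_0)$ comes from a finite list that depends only on $\pi$. For each $j$, consider the statement that given values of the first $j$ coordinates of $e$ extend to a solution. By quantifier elimination for Presburger arithmetic, it is a fixed Boolean combination of linear inequalities and congruences in $\ell$ and these coordinates.

When $\ell$ and the first $j-1$ coordinates are given, the inequalities split the range of the $j$th coordinate into $O(1)$ intervals. Within each interval, the statement depends only on the residue modulo a fixed number. So the admissible values can be listed with constant delay. Choosing the coordinates one after another never leads to a dead end, and lists the solutions in the stated time. □

### 4.2. The running time

**Theorem 4.1.** *For every term $\pi$ there is a computable constant $c$ such that UNIFY lists all the unifiers of $\pi$ and a word of length $n$ in time*
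$$O\Bigl(n+\log\log n\sum_{0\leq j\leq\log n}u_\pi(cn/2^j)\Bigr).$$
*In particular, the time is*

1. *$O(n+u_\pi(cn)\log n\log\log n)$ for every $\pi$;*
2. *$O(n^\alpha\log\log n)$ if $u_\pi(n)=O(n^\alpha)$ with $\alpha\geq1$;*
3. *$O(n)$ if $u_\pi(n)=O(n^\alpha)$ with $\alpha<1$, and so whenever $\pi$ has finite degree.*

**Proof.** The procedure is correct because every member of $M_{i-1}$ is a child of a member of $M_i$.

A given $\mu'\in M_{i-1}$ is a child of only $O(1)$ members $\mu$ of $M_i$. Indeed, each gap of $\mu$ has length at most $22m$, and by Lemma 3.1(2) its image contains one of the at most $m+1$ gaps of $\mu'$. This leaves $O(1)$ choices for each gap of $\mu$.

So the list formed at step $i$ has length $O(\#M_{i-1})$. Radix sorting removes the repetitions in time $O(|w_{i-1}|+\#M_{i-1})$. By Lemma 4.1, the total time is
$$O\Bigl(n+\lambda^{O(1)}\sum_i\#M_i\Bigr).$$
Here $\lambda^{O(1)}=O(\log\log n)$. By Lemmas 3.3 and 3.4(1), $\#M_i\leq c\,u_\pi(cn/2^{\lfloor i/2\rfloor})$. This gives the main bound. Assertion (1) follows because $u_\pi$ is nondecreasing. For (2) and (3) we may assume $\alpha>0$, and then the sum is bounded by a geometric series. □

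Any procedure that lists the unifiers needs $u_\pi(n)$ steps on some word of length at most $n$. So UNIFY attains the best possible exponent for every term, apart from the time needed to read the word. It does not need to know this exponent.

Recall from [4] that an EFS is *simple* if its axioms have the form $p(\pi)\leftarrow q_1(x_1),\ldots,q_l(x_l)$, with distinct variables $x_j$ of $\pi$.

**Corollary 4.1.** *Let $S$ be a variable-bounded EFS in which every head has finite degree. Then all the ways of resolving a ground atom of length $n$ can be computed in time $O(n)$. If $S$ is simple, its languages are recognized in time $O(n^3)$.*

**Proof.** There are $O(1)$ unifiers, and they are found in time $O(n)$. Each instantiated body has length $O(n)$.

For a simple EFS, determine the predicates that hold for each of the $O(n^2)$ factors of the input, in order of increasing length. The body of an axiom refers to shorter factors, unless the term in its head is a single variable. Closure under the axioms of the latter kind takes constant time for each factor. □

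## 5. Terms of finite degree

In this section we determine which terms have finite degree, and which degrees occur.

### 5.1. Slides and pumps

**Definition.** A *slide* for $\pi$ consists of an ancestor $\tau$ of $\pi$ and two distinct paddings $\sigma,\sigma'$ of $\tau$ with the same skeleton, such that $\tau\sigma=\tau\sigma'$. It is *small* if $\tau$ and the skeleton of $\tau\sigma$ have length at most $23m$.

**Definition.** A *pump* for $\pi$ consists of an ancestor $\tau$ of $\pi$, a term $\rho$, a morphism $g$ and paddings $\sigma_1,\sigma_2,\sigma_3$ such that
$$g(\rho)=\rho\sigma_1=\tau\sigma_2,\qquad g(\tau)=\tau\sigma_3,$$
and some gap of $(\tau,\sigma_2)$ is disjoint from all gaps of $(\rho,\sigma_1)$. It is *small* if $|\rho|,|\tau|\leq23m$.

**Example 5.1.** The paddings $\{x:=a,\ y:=aa\}$ and $\{x:=aa,\ y:=a\}$ form a slide for $xy$. The term $\pi=xaxby$ has a pump with $\tau=\pi$ and $\rho=dy$, where $d$ is a new symbol. Take $g(d)=dadb$, $\sigma_1=\{y:=adby\}$, $\sigma_2=\{x:=d,\ y:=y\}$, and the identity for $\sigma_3$. The gap $[3,4]$ of $(\tau,\sigma_2)$ avoids the gaps $[0,1]$ and $[5,5]$ of $(\rho,\sigma_1)$.

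**Lemma 5.1.** *If $\pi$ has a slide, then $u_\pi(n)\geq\varepsilon n$ for some $\varepsilon>0$ and all large $n$. If $\pi$ has a pump, then $u_\pi(n)\geq\varepsilon\log n$ for some $\varepsilon>0$ and all large $n$.*

**Proof.** By Lemma 3.1(3) it suffices to prove these bounds for $u_\tau$.

Let $e\neq e'$ be the vectors of run lengths in a slide. Then $De=De'$ in (4.1). The vectors $je+(N-j)e'$, for $0\leq j\leq N$, define $N+1$ distinct paddings that map $\tau$ to the same term of length $O(N)$. Replace the remaining variables by a symbol. By Lemma 2.1 we obtain $N+1$ distinct unifiers.

Now take a pump, and let the $k$th gap of $(\tau,\sigma_2)$ be the one that avoids the gaps of $(\rho,\sigma_1)$. Choose any match $\mu_0=(\rho,\theta)$ on a word $v$. Let $\mu_j$ and $\nu_j$ be the children of $\mu_{j-1}$ under $g$ by $\sigma_1$ and $\sigma_2$, respectively. They are matches on $g^j(v)$, and the $k$th gap of $\nu_j$ is disjoint from all gaps of $\mu_j$.

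For $1\leq j\leq N$, let $\nu_j^*$ be the match on $g^N(v)$ obtained from $\nu_j$ by taking the child by $\sigma_3$ a total of $N-j$ times. By Lemma 3.1(2), the $k$th gap of $\nu_j^*$ lies in the image of the $k$th gap of $\nu_j$. For $j'>j$ the match $\nu_{j'}^*$ descends from $\mu_j$, so all its gaps lie in images of gaps of $\mu_j$. Hence $\nu_j^*\neq\nu_{j'}^*$. Thus $\tau$ has $N$ unifiers with $g^N(v)$, a word of length $2^{O(N)}$. □

The main step is the converse.

**Lemma 5.2.** *A term of infinite degree has a small slide or a small pump.*

**Proof.** Assume that $\pi$ has infinite degree and no small slide. We construct a small pump in four steps.

*Step 1: a short word with many unifiers.* For a given $K$, take $K$ distinct unifiers of $\pi$ with one word. Introduce a copy $x^{(j)}$ of each variable for the $j$th unifier, and let $\pi^{(j)}$ be the corresponding copy of $\pi$. Consider the following equations, each with a new unknown $z$ and a suitable symbol $d$ where these occur:

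- $\pi^{(1)}=\pi^{(j)}$ for each $j$;
- $x^{(j)}=dz$ for each $x$ and $j$;
- for each two indices $j,j'$, taken in a suitable order, $x^{(j)}=x^{(j')}dz$ for a suitable $x$.

By Lemma 2.1 the choices can be made so that the system is satisfiable. Every solution gives $K$ distinct unifiers with one word. Pairing turns the system into a single equation of length polynomial in $K$. By Proposition 2.2, some word $w$ of length at most $2^{2^{K^{O(1)}}}$ has $K$ unifiers with $\pi$. For this word, Lemma 3.4 holds with $\lambda=O(\log K)$.

*Step 2: a path with many branchings.* For each member of $M_{i-1}$, fix one member of $M_i$ of which it is a child under $g_i$. Following these choices from the $K$ unifiers, we obtain a forest with $K$ leaves at level $0$ and $O(1)$ roots at level $h$.

A node at an even level has $(\log K)^{O(1)}$ children, by Lemma 4.1(1). A node at an odd level has $O(1)$ children, by Lemma 4.1(2). Indeed, two distinct paddings with the same $\tau$ and the same skeleton would form a small slide.

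Call a node *branching* if it has at least two children. If every path contained fewer than $L$ branching nodes, there would be at most $(\log K)^{O(L)}$ leaves. So for any prescribed $L$, a sufficiently large $K$ gives a path with branching nodes $\mu_1,\ldots,\mu_L$, listed from the top down.

For each $s$, choose a path from $\mu_s$ to a leaf that leaves the given path at once. For $s<t$, let $\nu_{s,t}$ be its node on the level of $\mu_t$. For fixed $t$ the matches $\nu_{s,t}$ are distinct, since they lie in disjoint subtrees. Write $\rho_t$ for the term of $\mu_t$ and $\tau_{s,t}$ for the term of $\nu_{s,t}$.

*Step 3: making the branchings alike.* Call $\nu\in M_i$ *near* $\mu\in M_i$ if every gap of $\nu$ meets a gap of $\mu$. These matches have at most $m+1$ gaps, each of length at most $22m$. So at most $C$ members of $M_i$ are near a given one, where $C\geq1$ depends only on $m$.

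Color each triple $r<s<t$ by two data:

- the triple $(\tau_{r,t},\tau_{s,t},\rho_t)$, up to simultaneous renaming;
- whether $\nu_{s,t}$ is near $\mu_t$.

The number of colors is bounded in terms of $m$. By Ramsey's theorem, for large $L$ there are $C+3$ indices all of whose triples have the same color. Renumber them $1,\ldots,C+3$.

The $C+1$ matches $\nu_{s,C+3}$ with $2\leq s\leq C+2$ cannot all be near $\mu_{C+3}$. So the common color says "not near". In particular, some gap of $\nu_{3,4}$ is disjoint from all gaps of $\mu_4$.

*Step 4: closing the loop.* Let $g$ be the composition of the morphisms $g_i$ from the level of $\mu_3$ down to that of $\mu_4$. By Lemma 3.1(1), the matches $\mu_4$ and $\nu_{3,4}$ are children of $\mu_3$ under $g$, and $\nu_{2,4}$ is a child of $\nu_{2,3}$ under $g$. The corresponding paddings satisfy
$$g(\rho_3)=\rho_4\sigma_1=\tau_{3,4}\sigma_2,\qquad g(\tau_{2,3})=\tau_{2,4}\sigma_3. \tag{5.1}$$
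If $\mu_3=(\rho_3,\theta)$, the gaps of $\mu_4$ and $\nu_{3,4}$ are the images under $g(\theta)$ of the gaps of $(\rho_4,\sigma_1)$ and $(\tau_{3,4},\sigma_2)$. So some gap of $(\tau_{3,4},\sigma_2)$ is disjoint from all gaps of $(\rho_4,\sigma_1)$.

Put $\rho=\rho_3$ and $\tau=\tau_{2,3}$. The triples $(1,2,3)$, $(1,2,4)$ and $(1,3,4)$ have the same color. So there are renamings $f_2,f_3$ with
$$f_2(\rho_4)=f_3(\rho_4)=\rho,\qquad f_2(\tau_{2,4})=f_3(\tau_{3,4})=\tau.$$
They agree on the symbols of $\rho_4$.

We claim that they also agree on every symbol $d$ common to $\tau_{2,4}$ and $\tau_{3,4}$. Let $d=\tau_{2,4}[i]=\tau_{3,4}[j]$. The triples $(2,3,4)$, $(1,3,4)$ and $(1,2,4)$ have the same color, so
$$\tau_{1,4}[i]=\tau_{3,4}[j]\quad\text{and}\quad\tau_{1,4}[i]=\tau_{2,4}[j].$$
Hence $d=\tau_{2,4}[j]$, and $f_2(d)=\tau[j]=f_3(d)$, as claimed.

There is therefore a single morphism $f$, mapping symbols to symbols, with $f(\rho_4)=\rho$ and $f(\tau_{2,4})=f(\tau_{3,4})=\tau$. It need not be injective. Applying it to (5.1) gives
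$$(f\circ g)(\rho)=\rho f(\sigma_1)=\tau f(\sigma_2),\qquad (f\circ g)(\tau)=\tau f(\sigma_3).$$
Since $f$ preserves positions, the condition on gaps still holds. The terms $\rho$ and $\tau$ come from one of the sets $M_i$, so they are ancestors of $\pi$ of length at most $23m$. We have found a small pump. □

### 5.2. Deciding finiteness of the degree

**Theorem 5.1.**

1. *A term has finite degree if and only if it has neither a small slide nor a small pump.*
2. *Whether a given term has finite degree is decidable in polynomial space, and the degree is computable.*
3. *Either $u_\pi$ is bounded, or $u_\pi(n)\geq\varepsilon\log n$ for some $\varepsilon>0$ and all large $n$.*

**Proof.** Assertions (1) and (3) follow from Lemmas 5.1 and 5.2.

For (2), we run through the candidates for $\rho$, $\tau$ and the skeletons, up to renaming. They have size polynomial in $m$. Lemma 3.2 tests whether $\tau$ is an ancestor of $\pi$.

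A slide with a given $\tau$ and skeleton exists if and only if the matrix $D$ of (4.1) has a nonzero rational kernel. Indeed, every integer vector in the kernel is the difference of two positive integer vectors.

For a pump, we turn its equations into a system of word equations as in Lemma 3.2. A gap of $(\tau,\sigma_2)$ avoids all gaps of $(\rho,\sigma_1)$ exactly when it lies strictly inside the value of an occurrence of a variable in $\rho$. So we try all factorizations $\rho=\rho'x\rho''$ and $\tau=\tau's\tau''$, where $s$ is the word of a gap of $\tau$. We add the equations
$$x\sigma_1=t\,s\,t',\qquad \tau'\sigma_2=(\rho'\sigma_1)\,t,$$
with unknowns $t,t'\in(\Delta\cup\mathrm{var}(\pi))^+$. Proposition 2.1 decides each resulting system in polynomial space.

Finally, the degree is at least $K$ if and only if one of the finitely many systems in Step 1 of Lemma 5.2, with symbols $d$ from a fixed alphabet containing those of $\pi$, is satisfiable. Once the degree is known to be finite, we find it by testing $K=1,2,\ldots$. □

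Example 2.2 shows that (3) cannot be improved. By (2), the hypothesis of Corollary 4.1 is decidable. It holds exactly when the number of pairs of an axiom and a unifier applicable to a ground atom is bounded.

The use of word equations in this procedure cannot be avoided. To see this we need a simple fact.

**Lemma 5.3.** *Suppose that $svt=s'vt'$ and $sv't=s'v't'$, where $|s|\neq|s'|$. Then one of $v$ and $v'$ is a prefix of the other.*

**Proof.** We may assume that $s'=so$ with $o$ nonempty. Then $v$ is a prefix of $ov$, and hence of $ooo\cdots$. The same holds for $v'$. □

**Proposition 5.1.** *From two terms $\alpha,\beta$ one can construct in polynomial time an atom that has infinite degree if $\alpha\theta=\beta\theta$ for some ground $\theta$, and degree one otherwise.*

**Proof.** Put $\gamma=\alpha a\beta\alpha b\beta$ and $\gamma'=\beta a\alpha\beta b\alpha$. For ground $\theta$, the words $\gamma\theta$ and $\gamma'\theta$ have the same length. They are equal if and only if $\alpha\theta=\beta\theta$. Indeed, if they are equal and one of $\alpha\theta,\beta\theta$ is shorter, it is followed in the other by both $a$ and $b$.

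Let $x_1,\ldots,x_k$ be the variables of $\alpha\beta$, and take the atom $p(x_1,\ldots,x_k,y\gamma z,y\gamma'z)$ with new variables $y,z$. If $\alpha\theta=\beta\theta$, then $y:=(\gamma\theta)^j$ and $z:=(\gamma\theta)^{N-j}$ give the same ground atom for all $0<j<N$. Conversely, two distinct unifiers with one ground atom agree on the $x_i$ and differ in the length of $y$. Lemma 5.3 then gives $\gamma\theta=\gamma'\theta$. □

In particular, finiteness of the degree is coNP-hard, by [3].

### 5.3. The finite degrees

**Theorem 5.2.** *If $\Sigma$ has at least two symbols, then every positive integer is the degree of a term over $\Sigma$.*

**Proof.** The term $x$ has degree one. For $K\geq2$ it suffices to construct an atom of degree $K$ over $\{a,b\}$. We use variables $y$, $z$, and $x_t$ for $t\in\{a,b\}^K$. For $1\leq i\leq K$, define $\theta_i$ by
$$y\theta_i=a^i,\qquad z\theta_i=a^{K+1-i},\qquad x_t\theta_i=t[i].$$
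Call a term $\beta$ *balanced* if $\beta\theta_1=\cdots=\beta\theta_K$, and write $\bar\beta$ for this common value.

Any $K$ words over $\{a,b\}$ of equal length are the images under $\theta_1,\ldots,\theta_K$ of one word in the variables $x_t$. So for words $s_1,\ldots,s_K$ of length $N\geq1$, there are words $P',Q'$ in the $x_t$ with
$$P'\theta_i=a^{(K-i)N}s_1\cdots s_{i-1},\qquad Q'\theta_i=s_{i+1}\cdots s_Ka^{(i-1)N}.$$
We call $(P,Q)=(y^NP',Q'z^N)$ the *frame* of $s_1,\ldots,s_K$. If $\tau\theta_i=s_i$ for all $i$, then $P\tau Q$ is balanced, with value $a^{KN}s_1\cdots s_Ka^{KN}$.

Let $\xi$ be the product of all the $x_t$. Put $\beta_0=yz$, and let $\beta_1$ be $\xi$ enclosed in the frame of $\xi\theta_1,\ldots,\xi\theta_K$. For each $\beta\in\{\beta_0a,\beta_0b,\beta_1a,\beta_1b\}$ and each $t$, let $(P,Q)$ be the frame of the $K$ words $\bar\beta\,t[i]\,\bar\beta$. Form the four terms
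$$\beta,\qquad P\bar\beta x_t\bar\beta Q,\qquad P\beta x_t\bar\beta Q,\qquad P\bar\beta x_t\beta Q. \tag{5.2}$$
Let $A$ be an atom with all these terms as arguments. They are all balanced, so $A$ has degree at least $K$.

Suppose that $A\theta=A\theta'$ for distinct ground substitutions $\theta,\theta'$. Put $\delta(\tau)=|\tau\theta|-|\tau\theta'|$, and fix $\beta$. We claim that $\delta(P)\neq0$ or $\delta(P\bar\beta x_t)\neq0$ for some $t$ and its frame. Otherwise $\delta(x_t)=0$ for all $t$. Then $\delta(y)=0$ because $P=y^NP'$, and $\delta(z)=0$ because $yza$ is an argument. This contradicts Lemma 2.1.

We have $\beta\theta=\beta\theta'$, since $\beta$ is an argument. Apply Lemma 5.3 to the second and third terms of (5.2) if $\delta(P)\neq0$, and to the second and fourth otherwise. It shows that one of $\beta\theta$ and $\bar\beta$ is a prefix of the other.

This holds both for $\beta=\beta_ja$ and for $\beta=\beta_jb$. If $\beta_j\theta$ and $\bar\beta_j$ had different lengths, the shorter would be followed in the longer by both $a$ and $b$. Hence $\beta_j\theta=\bar\beta_j$ for $j=0,1$.

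From $\beta_0$ we obtain $|y\theta|+|z\theta|=K+1$. The term $\beta_1$ contains $y$ and $z$ equally often and contains every $x_t$. Comparing the lengths of $\beta_1\theta$ and $\beta_1\theta_1$ therefore gives $|x_t\theta|=1$ for all $t$.

Thus, if a ground atom has more than one unifier with $A$, the lengths of the values of each unifier are those of one of $\theta_1,\ldots,\theta_K$. By Lemma 2.1 there are at most $K$ unifiers. □

## 6. Conclusion

For every fixed term, the worst-case number of unifiers with a word determines the exponent of the time needed to list them. The terms with boundedly many unifiers form a decidable class, realize every finite degree, and are all unified in linear time. An EFS whose heads lie in this class has bounded branching and linear-time resolution steps, with no restriction on the number or repetition of its variables. Erasing substitutions can be handled by applying the results to each of the terms obtained by deleting a set of variables.

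Our constants grow at least exponentially with the length of the term, and we have not tried to reduce them. We do not know whether the exponent $\limsup_n\log u_\pi(n)/\log n$ is computable, or whether it is always rational. Distinct unifiers may also give the same resolvent when a variable of the head is absent from the body. Our criterion does not decide whether the number of distinct resolvents is bounded in that case.
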